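# A Many-Flows Perspective on RTT Probing: Clock-Free Congestion Control Can Be Locked into a Full Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-bounding congestion-control algorithms (CCAs) must tell queuing delay from propagation delay. BBR does so by having its flows drain the queue together, and previous analyses assume that this coordination succeeds. We show that it can fail for every CCA when many flows begin on a congested link.

We first consider arbitrary CCAs, with randomness and unlimited memory but no shared clock, in a round-based model of a drop-tail link. The link is shared by $N$ rate-limited senders with enough demand to fill it, and its capacity is proportional to $N$. From a suitable congested start, adaptively timed cross traffic with an arbitrarily small fixed share of the capacity keeps a buffer of any size full for $e^{\Omega(N)}$ rounds. Without an adversary, identical senders still need $\Omega(\log N)$ rounds. This order is attained given exact RTT samples and long, geometrically distributed connection lifetimes.

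For BBRv1, the exponential bound needs no adversary. We add minimum-RTT timers and independent measurement noise to the BBR/CUBIC fluid model of Scherrer, Perrig and Schmid. Suppose that $N_B$ BBR flows, with similar rates totaling at least a quarter of the capacity, take their RTT estimates on a saturated link with a full buffer. If CUBIC flows are absent or the capacity per CUBIC flow is large, the buffer stays full for $e^{\Omega(N_B)}$ seconds, with an average loss of at least 19%. Finally, we show that a shared clock removes both general lower bounds.

## 1. Introduction

A sender that measures a long round-trip time (RTT) cannot tell from that measurement whether its path is long or its queue is full. Ambiguities of this kind underlie Jaffe's theorem that decentralized flow control cannot optimize the ratio of throughput to delay [14]. The designers of BBR argued that measurements taken over time can resolve them [7]. In particular, BBR flows periodically stop sending to expose the propagation delay, and are meant to align these pauses without communicating.

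Model-based work has so far assumed this alignment. The stability analysis of the BBR fluid model sets the minimum-RTT estimate equal to the propagation delay [20]. Scherrer, Perrig and Schmid [21] show that CUBIC traffic inflates the estimate and causes oscillation. They treat multiple BBR flows like a single flow on the grounds that the flows probe together. They also test several redesigns, and find a drawback in each.

This leaves open whether BBR flows do probe together when there are many of them. More fundamentally, it leaves open whether *any* probing strategy can reliably remove a standing queue. Known impossibility results for CCAs concern fairness and steady-state trade-offs [1, 3, 25], and do not answer this question.

In this work, we answer both questions negatively for a single drop-tail bottleneck. We call a period during which the buffer is continuously full a *lock-in*. Our contributions are as follows.

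**Impossibility for all clock-free CCAs.** We consider $N$ rate-limited senders with enough demand to fill a link whose capacity is proportional to $N$. Whatever their CCAs, there is a congested start from which a small amount of adaptive cross traffic sustains lock-in for $e^{\Omega(N)}$ rounds. The loss rate can exceed any random-loss rate at which the CCAs still fill the link (§4.3).

**Tight bound without an adversary.** With no cross traffic and uniformly random drops, lock-in of identical senders still lasts $\Omega(\log N)$ rounds. An explicit CCA attains this order, given exact RTT samples and long geometric lifetimes (§4.4).

**Exponential lock-in of BBR.** We extend the fluid model of [21] by timers and independent measurement noise. Similar BBRv1 flows that hold a quarter of the capacity and take their RTT estimates on a saturated link with a full buffer then keep it full for an exponential time (§5). With 200 equal flows and no competitors, this time exceeds a century. If the capacity per CUBIC flow is large, CUBIC competitors do not end the lock-in, and their windows collapse (§6).

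**Countermeasure.** In the round-based model, a shared clock allows a simple CCA to bound the queuing delay independently of $N$ and of the buffer size, even against adaptive cross traffic (§7).

All results are theorems about the stated models. We report no experiments.

## 2. Background

### 2.1 BBRv1

A BBR flow keeps a bandwidth estimate $x$ and a minimum-RTT estimate $\tau^{\min}$.

**Bandwidth probing.** The flow normally sends at rate $x$. It periodically raises the rate to $\frac54 x$ and adopts the resulting delivery rate as its estimate. A congestion window of $2x\tau^{\min}$ limits the data in flight. In deep buffers, this window is what bounds the queue [11, 24].

**RTT probing.** A sample below $\tau^{\min}$ replaces the estimate and restarts a 10-second timer. When the timer expires, the flow almost stops sending for 200 ms and takes a new estimate.

### 2.2 CUBIC

A CUBIC flow stores its window $w^{\max}$ at the last loss and the time $s$ since that loss. With $b=0.3$ and $c=0.4$, its window is

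$$w=w^{\max}+c\,(s-K)^3,\qquad K=(b\,w^{\max}/c)^{1/3}. \tag{1}$$

## 3. Motivation

This section is informal, and no proof depends on it.

### 3.1 Synchronization of Few Flows

When one of a few BBR flows probes, the queue shrinks. The other flows observe a new minimum and restart their timers, which later expire together. This behavior is well documented for small numbers of flows [7, 21, 22].

### 3.2 The Relevance of Scale

The mechanism requires that a probe moves the queue. If $N_B$ equal flows are not limited by their windows, each settles at rate $5C/(4N_B+1)$ on a link of capacity $C$ [20]. The link is then overloaded, and a full queue shrinks only if more than $(N_B-1)/5$ flows pause at once. Among ten flows, two suffice. Among a hundred flows, twenty are needed, although each flow pauses at most 2% of the time.

This state sustains itself. A constant RTT looks like propagation delay, so the windows impose no limit. Moreover, new minima are caused only by measurement noise, which restarts the timers at unrelated times. The next section shows that a similar obstacle confronts every CCA.

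## 4. Conditions for Lock-In

### 4.1 Model Basics

**Link.** Time proceeds in rounds. Each of $N$ senders can send up to $n$ packets per round. The bottleneck serves $C=rNn$ packets per round, where $0<r<1$, and has a buffer of size $B>0$. Let $y_t$ be the senders' total load in round $t$, and $z_t\ge0$ the cross traffic. The queue and the loss rate are

$$q_{t+1}=\min\{B,\,(q_t+y_t+z_t-C)^+\},\qquad p_t=\frac{(q_t+y_t+z_t-C-B)^+}{y_t+z_t}, \tag{2}$$

with $0/0=0$. Each packet is lost independently with probability $p_t$. After the round, sender $i$ learns which of its packets were lost. It also obtains the exact RTT sample $\tau_i^{\mathrm p}+q_{t+1}/C$, even if it sent nothing. It does not know its propagation delay $\tau_i^{\mathrm p}$.

**Connections.** Each sender runs one connection after another. Lifetimes are i.i.d. positive integers with finite mean $L$, which may be arbitrarily large. The senders' renewal processes are stationary and independent. A new connection receives the two most recent RTT samples and starts a fresh copy of its sender's CCA.

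**Algorithms.** A *clock-free CCA* is any rule that chooses the number of packets to send from the connection's own history and private random bits. It can count its own rounds, but does not know the global round number $t$. Different senders may use different CCAs. Since a CCA can add noise or delay to its inputs, our lower bounds also cover senders with worse feedback.

### 4.2 Self-Consistent Loss Rate

On the *reference path* with loss rate $p$, every RTT sample of sender $i$ equals $\tau_i^{\mathrm p}+B/C$, and packets are lost independently with probability $p$. This is a long, uncongested path with random loss. Let $\mu_i(p,a)$ be the expected number of packets that a connection sends on it at age $a$. The expected total load is the same in every round:

$$\mu(p)=\sum_{i=1}^N\sum_{a\ge0}\Pr[\text{age}=a]\;\mu_i(p,a).$$

Our only assumption on the CCAs is the *demand condition*:

$$(1-p^*)\,\mu(p^*)>C\quad\text{for some }p^*\in[0,1). \tag{3}$$

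For $p^*=0$, it says that the senders would jointly send more than $C$ on loss-free reference paths. For $p^*>0$, it says that they tolerate random loss $p^*$ well enough to fill the link.

**Lemma 1. Self-Consistent Loss Rate.** *Assume (3). For every $z\ge0$, some $p\in(p^*,1)$ satisfies $(1-p)(\mu(p)+z)=C$.*

*Proof.* Each $\mu_i(p,a)$ is a polynomial in $p$, because a connection of age $a$ has finitely many possible histories. Its values lie in $[0,n]$, so the series for $\mu$ converges uniformly and $\mu$ is continuous. The left-hand side exceeds $C$ at $p^*$ and vanishes at $1$. ∎

A *congested start with loss rate $p$* means that $q_0=B$ and that, before round 0, all connections received the feedback of the reference path. For Theorem 1(a) with bounded lifetimes, such a start arises when the senders gradually replace traffic that had filled the buffer (Appendix A.4).

### 4.3 Lock-In under Small Perturbations

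**Theorem 1. Exponential Lock-In of Every Clock-Free CCA.** *Assume (3), and let the buffer size be arbitrary.*

*(a) For every $\varepsilon>0$, there are $p\in(p^*,1)$ and cross traffic $z_t\in[0,\varepsilon C]$, chosen as a function of $y_t$, with the following property. From the congested start with loss rate $p$, the buffer stays full and the loss rate stays $p$ for $H$ rounds with probability at least*

$$1-2H\exp(-\varepsilon^2r^2N/2).$$

*(b) Let lifetimes be geometric, and let there be no cross traffic. Suppose instead that an adversary knows which connections end in the current round, and may redistribute the loss probabilities among that round's packets while keeping their sum. Then, for some $p\in(p^*,1)$, it can keep the buffer full for $H$ rounds from the congested start with loss rate $p$, with probability at least*

$$1-3H\exp\!\big(-p^2r^2N/(2L^2)\big).$$

*Proof sketch.* The full proof is in Appendix A. While every connection sees the reference path, the senders act independently. Their connections began at unrelated times, so their total load stays close to a constant, however each of them probes. Lemma 1 makes this constant exactly the overload that causes loss rate $p$. The remaining fluctuation is absorbed by the cross traffic in (a), and by the departing connections in (b). Hence, all other connections continue to see the reference path. ∎

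The probability bound in (a) does not depend on the CCAs, the buffer size or the lifetimes. It is a statement about large populations. For $r=1/2$, $\varepsilon=0.1$ and $N=20{,}000$, lock-in lasts $10^8$ rounds with probability above 99%.

Since $p>p^*$, the theorem also limits loss tolerance. A CCA that is designed to fill the link despite random loss $p^*$ can be held at a congestion loss above $p^*$.

### 4.4 Lock-In on an Ideal Link

Without an adversary, load fluctuations show up in the loss rate, and a CCA may try to amplify them. The next theorem determines how long this takes.

**Theorem 2. Logarithmic Lock-In without an Adversary.** *Consider the link (2) without cross traffic.*

*(a) Assume (3), and let $p\in(p^*,1)$ satisfy $(1-p)\mu(p)=C$. From the congested start with loss rate $p$,*

$$\Pr[\,q_t<B\text{ for some }t\le H\,]\le\frac1{pC}\Big(1+\frac n{pr}\Big)^H.$$

*(b) Fix $n\ge2$, $r$, and geometric lifetimes with $L>1+1/((n-1)r^n)$. There is a clock-free CCA with $\mu(0)=Nn$ under which, from any congested start, the queue begins to fall after $O(\log N)$ rounds in expectation. The queue is empty at most $\lceil B/C\rceil$ rounds later, and never again exceeds $Nn-C$.*

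For identical senders with fixed $n$, $r$, $B/C$ and lifetime law, $p$ can be chosen independently of $N$. Part (a) then gives lock-in for $\Omega(\log N)$ rounds with probability $1-O(N^{-1/2})$.

*Proof sketch.* The full proof is in Appendix B. For (a), we track the relative entropy between the real execution and one on reference paths. This entropy grows only if the load deviates from $\mu(p)$, and it also bounds that deviation. It therefore grows by at most a constant factor per round. Ending the lock-in requires entropy of order $N$. For (b), senders pause for one round after a loss, which amplifies fluctuations geometrically. The first visible drop in RTT then tells all senders to stop. ∎

## 5. Lock-In of BBR

We now show that BBRv1 needs exponential time even without an adversary.

### 5.1 Fluid Model with Timers

**Rates.** We use the delay-free fluid model of [21], which builds on [20, 23], with time in seconds. There are $N_B$ BBR flows and $N_C\ge0$ CUBIC flows. The total load $y$ drives the queue by $\dot q=y-C$ within $[0,B]$. The loss rate is $p=(1-C/y)^+$ if $q=B$, and zero otherwise. Flow $f$ has RTT $\tau_f=\tau_f^{\mathrm p}+q/C$, whose value at a full buffer is denoted $\bar\tau_f$.

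CUBIC flow $k$ sends at rate $w_k/\tau_k$. Starting from $w_k^{\max}>0$ and $s_k\ge0$, it obeys

$$\dot w_k^{\max}=(w_k-w_k^{\max})\lambda_k,\qquad \dot s_k=1-s_k\lambda_k,\qquad \lambda_k=p\,w_k/\tau_k. \tag{4}$$

BBR flow $i$ has strengths $\alpha_i=\min\{\frac54,2\tau_i^{\min}/\tau_i\}$ and $\beta_i=\min\{1,2\tau_i^{\min}/\tau_i\}$, and obeys

$$\dot x_i=\alpha_ix_i\min\Big\{1,\frac{C}{y+(\alpha_i-\beta_i)x_i}\Big\}-x_i. \tag{5}$$

It sends at rate $\beta_ix_i$, or at any rate in $[0,\beta_ix_i]$ while it probes the RTT. We apply (5) at all times, including during probes, and omit the small floor on $x_i$ used in [21]. We write $X=\sum_ix_i$ and $U=\sum_kw_k/\tau_k$.

**Timers.** Time is divided into slots of 200 ms, and slot 0 ends at time 0. A flow probes in a slot if its estimate was set in none of the preceding 50 slots. At the end of a slot, the flow sets $\tau_i^{\min}$ to its sample for that slot if it probed or if the sample is below $\tau_i^{\min}$.

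**Samples.** The sample of flow $i$ for slot $j$ is its smallest RTT in the slot plus $\xi_i(j)+\eta_i(j)$. The private noise terms $\xi_i(j)\ge0$ are independent across flows and slots. Each flow has a fixed continuous noise distribution, whose scale may be arbitrarily small. The disturbance $\eta_i(j)\in[0,\Delta]$ is arbitrary, and may be shared or adversarial. Define

$$\psi=\max_i\ \Pr\Big[\xi_i(0)\le\Delta+\min_{1\le j\le50}\xi_i(j)\Big].$$

By symmetry, $\psi=1/51$ if $\Delta=0$. If the noise densities are at most $f_{\max}$, then $\psi\le1/51+\Delta f_{\max}$.

### 5.2 Duration of Lock-In

Let $D(a\|a')=a\ln\frac a{a'}+(1-a)\ln\frac{1-a}{1-a'}$. Fix $\rho\ge1$ and $\theta$ with $\psi<\theta<1/(6\rho)$, and put

$$p_0=1-\frac5{6(1-\theta\rho)}>0.$$

We assume the following at time 0.

- **(I1)** The buffer was full during slot 0, and every BBR flow has just set its estimate to its sample for that slot.
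- **(I2)** The estimates $x_i$ are within a factor $\rho$ of each other, and $X\ge C/4$.
- **(I3)** Either $X+U\ge C$, or a temporary source tops the load up to $C$ until this inequality first holds.

The proof shows that the temporary source stops within 7 seconds. Subject to (I2), the conditions cover BBR flows that join a link filled by CUBIC. They also cover perfectly synchronized BBR flows whose joint probe is masked once by a burst of other traffic.

**Theorem 3. Exponential Lock-In of BBRv1.** *Let all CUBIC flows have $\bar\tau_k\in[\tau^-,\tau^+]$, where $\tau^->0$. There is a constant $c_0=c_0(p_0,\tau^-,\tau^+)$ with the following property. Assume (I1)–(I3), $N_B\ge31\rho$ and $C\ge c_0N_C$. Then, with probability at least*

$$1-H\exp\big(-N_B\,D(\theta\|\psi)\big),$$

*all of the following hold during the first $H$ slots:*

1. *The buffer is full.*
2. *The loss rate is at least $p_0$ from time 10 on.*
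3. *For every $t\ge110$, the time average of the loss rate over $[10,t]$ is at least $0.19$.*

*Proof sketch.* The full proof is in Appendix C. At a constant RTT, a flow probes only if one of its samples remained the minimum for 50 further slots. This has probability at most $\psi$, even if all timers started together. A Chernoff bound therefore keeps the number of simultaneous probes below $\theta N_B$. Within the first 10 seconds, the BBR flows displace the CUBIC flows and reach $X\ge1.2\,C$. From then on, the flows that are not probing overload the link on their own. ∎

### 5.3 Incidence of Lock-In

Without CUBIC flows, Theorem 3 places no restriction on capacity, delays or buffer size. For equal initial rates and $\Delta=0$, we may take $\theta=0.15$, which gives $D(\theta\|\psi)>0.183$.

| BBR flows | Duration | Probability of lock-in throughout |
|---|---|---|
| 100 | one day | above $0.995$ |
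| 200 | one century | above $0.99999$ |

For $\Delta=0$, the exponential order is tight if a simultaneous probe by all flows would shrink the queue (Appendix C.6). With CUBIC flows, the theorem allows every initial CUBIC state, but our proof yields a very large $c_0$.

The duration relies on the bandwidth estimates remaining balanced, which (5) guarantees. If the estimates are instead frozen during probes, our proof gives lock-in only for as long as they stay within a factor $\rho$.

## 6. Fairness under Lock-In

Deep buffers are thought to protect CUBIC because BBR becomes limited by its window [11, 16, 20]. During lock-in, this limit is inactive.

**Theorem 4. Collapse of CUBIC Windows.** *Under the assumptions of Theorem 3 and on its event, every CUBIC flow satisfies*

$$w_k\le6\,(\bar\tau_k/p_0)^{3/4}$$

*from a time that depends only on $\bar\tau_k$ and $p_0$ until the end of slot $H$.*

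The proof is in Appendix D. For $\theta\rho=0.15$ and $\bar\tau_k=100$ ms, the bound is below 21 segments. At fixed RTTs and a fixed number of CUBIC flows, their capacity share thus tends to zero as the link gets faster.

## 7. Preventing Lock-In

### 7.1 Modified Probing

Scherrer et al. [21] examine smoothed estimates, randomized probing, estimate freezing, BBRv2 and BBRv3. None of these designs uses a shared clock, and neither does Copa [4]. In the model of §4, Theorems 1 and 2(a) therefore apply to all of them whenever (3) holds.

Randomized probing is also covered by the proof of Theorem 3, provided that flows probe independently, with probability at most $\psi$ per slot, from slot 51 on. This is consistent with the near-starvation of CUBIC that [21] observes under randomization.

### 7.2 A Shared Clock

We return to the model of §4, but let connections know the round number. Fix a frame length $F\ge2$, and consider the following CCA.

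- A new connection stays silent until the next round that is divisible by $F$.
- In every such round, the connection starts *draining*. It stays silent until a round leaves its RTT sample unchanged, and stores that sample as its base RTT.
- It then sends $n$ packets whenever its latest sample exceeds the base RTT by less than one round, and none otherwise.

**Theorem 5. Bounded Delay with a Shared Clock.** *Let all senders use this CCA, and let the cross traffic be arbitrary with $z_t\le\varepsilon C$, where $\varepsilon<1$. From any initial state, the queuing delay is at most $1/r+\varepsilon$ rounds for all $t\ge F+B/((1-\varepsilon)C)$. In each later frame, the link is fully used in all but two rounds, provided that at least $C/n$ connections last for the whole frame.*

*Proof.* All connections are silent from the start of a frame until draining ends. Meanwhile $q_{t+1}\le(q_t-(1-\varepsilon)C)^+$, so $q_{t+1}=q_t$ holds exactly when $q_t=0$. The queue thus empties by the stated time, and all draining connections resume together with their true propagation delays as base RTTs.

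From then on, packets are sent only when $q_t<C$. Hence $q_{t+1}\le\max\{q_t,\ Nn+\varepsilon C\}$, which gives the delay bound.

Outside of draining, either $q_t\ge C$ or the connections send at least $C$ packets. During draining, an underused round empties the queue, and at most one more draining round follows. ∎

On a path with constant RTT, this CCA sends at a long-run rate of at least $n(1-1/F-F/L)$. It therefore does not evade Theorem 1 by lacking demand. Its purpose is to show that the assumption of clock-freeness cannot be dropped, and we do not propose it for deployment.

## 8. Related Work

**Most relevant related work.** We start from the BBR/CUBIC analysis of Scherrer, Perrig and Schmid [21], which supplies the model of §5 and the synchronization assumption that we examine. The closest impossibility result is that of Arun et al. [3]. They prove that delay-convergent CCAs can starve under adversarial jitter, by making flows on a shared link repeat executions from private links. We borrow this emulation idea. Our theorem concerns queue length, and also covers CCAs that oscillate or randomize.

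**Limits of congestion control.** Jaffe [14] shows that a static throughput–delay objective cannot be optimized in a decentralized way. Zarchy et al. [25] and Agarwal et al. [1] derive trade-offs among long-run metrics. Dong et al. [10] show for PCC Vivace that tolerance of random loss costs congestion loss when senders are many. Theorem 1 gives a worst-case form of this trade-off for every clock-free CCA.

**Standing queues.** Persistent congestion caused by inflated RTT estimates is known for Vegas and FAST [15, 17]. Cui et al. [8] propose that new flows throttle briefly, and Rodríguez-Pérez et al. [19] show that this remedy fails among many flows. Theorem 1 applies to all clock-free remedies at once.

**BBR.** The overload that BBRv1 causes in shallow buffers is established in [11, 20]. Theorem 3 shows that it can persist in buffers of any size. Philip et al. [18] measure poor fairness among thousands of BBR flows, and hypothesize a loss of synchronization. We prove one mechanism for such a loss, but do not claim that it explains their measurements.

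**Techniques.** The averaging of independent flows and self-consistent loss rates are standard in buffer sizing and mean-field TCP models [2, 5]. Theorem 2(a) adapts the relative-entropy method for propagation of chaos [13]. Theorem 2(b) uses a symmetry-breaking argument known from randomized consensus [9].

## 9. Conclusion

Measurements over time cannot always separate queuing delay from propagation delay. In our round-based model, a small adaptive perturbation holds any large population of clock-free senders with sufficient demand at a full buffer for an exponential time. In the fluid model with noisy timers, BBRv1 can remain there without any perturbation.

A delay guarantee that covers congested starts therefore needs something outside the model of Theorem 1. A shared clock suffices. Other candidates are congestion marks from the network and RTT estimates that outlive connections. It remains to be measured how long lock-in lasts in real BBR implementations, and whether aligning RTT probes to wall-clock time prevents it.

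## Appendix A. Proof of Theorem 1: Exponential Lock-In

### A.1 Reference System

We use Hoeffding's inequalities [12]. If $Z$ is a sum of $N$ independent variables in $[0,n]$ minus its mean, then for all real $\sigma$ and all $u>0$,

$$\mathbb E\,e^{\sigma Z}\le e^{\sigma^2Nn^2/8},\qquad \Pr[\pm Z\ge u]\le e^{-2u^2/(Nn^2)}. \tag{6}$$

Draw all lifetimes and private bits in advance. Also draw an independent uniform variable for each sender, round and packet position. A packet is lost if its variable is below its loss probability.

The *reference system* uses this randomness, but gives every connection the reference path with loss rate $p$ in all rounds. Its senders are independent, and its load $\hat y_t$ has mean $\mu=\mu(p)$ in every round. Hence (6) applies to $\hat y_t-\mu$. By the definition of a congested start, the real system agrees with the reference system before round 0.

### A.2 Adaptive Cross Traffic

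Take $p$ from Lemma 1 with $z=\varepsilon C/2$. Let $z_t$ be the point of $[0,\varepsilon C]$ closest to $\mu+\varepsilon C/2-y_t$. By (6) and $C=rNn$, the event

$$|\hat y_t-\mu|\le\varepsilon C/2\quad\text{for all }0\le t<H \tag{7}$$

fails with probability at most $2H\exp(-\varepsilon^2r^2N/2)$.

Assume (7). Suppose inductively that both systems agree before round $t$ and that $q_t=B$. Then $y_t=\hat y_t$, so

$$y_t+z_t=\mu+\varepsilon C/2=C/(1-p).$$

By (2), $q_{t+1}=B$ and $p_t=p$. All connections thus receive the same feedback in both systems in round $t$. This proves (a).

### A.3 Adaptive Drops

Take $p$ from Lemma 1 with $z=0$, so that $\mu=C/(1-p)$. Let $\hat e_t$ be the part of $\hat y_t$ sent by connections that end after round $t$. Each connection ends independently with probability $1/L$. Hence $\hat e_t$ is a sum of $N$ independent variables in $[0,n]$ and has mean $\mu/L$. By (6), except with probability $3H\exp(-p^2r^2N/(2L^2))$,

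$$\hat e_t\ge\frac{\mu}{2L}\quad\text{and}\quad|\hat y_t-\mu|\le\frac{p\mu}{2L}\qquad\text{for all }0\le t<H.$$

Assume this event, and suppose inductively that $q_t=B$ and that all live connections have their reference histories. Then $y_t=\hat y_t\ge(1-p)\mu=C$, so the buffer stays full. The adversary assigns loss probability $p$ to continuing connections, and

$$p'=p+(1-p)\,\frac{y_t-\mu}{\hat e_t}$$

to ending connections. Since $|p'-p|\le p(1-p)$, we have $p'\in[0,1]$. The probabilities sum to $py_t+(1-p)(y_t-\mu)=y_t-C$, as (2) requires. All continuing connections keep their reference histories, which proves (b). ∎

### A.4 Reaching the Congested Start

Suppose that lifetimes are at most $L'$, and that other traffic has filled the buffer by round $-L'$. Let the senders run only those connections that begin in round $-L'$ or later. Until round 0, let the other traffic top the load up to $C/(1-p)$.

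Omitting connections only lowers the reference load. The top-up is therefore nonnegative if (7) also holds for $-L'\le t<0$. By round 0, all omitted connections would have ended. Part (a) thus also holds from this start, with $H+L'$ in place of $H$ in the probability bound.

## Appendix B. Proof of Theorem 2: Logarithmic Lock-In

### B.1 Lower Bound

Let $Q$ be the law of the reference system. Let $P$ be the law of the system in which RTT samples always have their full-buffer values, but the loss probability in round $t\ge0$ is $\tilde p_t=(1-C/y_t)^+$. The real system agrees with $P$ up to and including the sending decisions of the first round with $y_t<C$. It therefore suffices to bound $\sum_{t<H}P[y_t<C]$.

Put $Z_t=y_t-\mu$, where $\mu=C/(1-p)$. Let $R_t$ be the relative entropy of $P$ with respect to $Q$, restricted to the lifetimes, the private bits and the loss outcomes before round $t$. These data determine $y_t$, and $R_0=0$.

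**Entropy growth.** The chain rule gives

$$R_{t+1}-R_t=\mathbb E_P\big[y_t\,D(\tilde p_t\|p)\big].$$

The inequality $\ln u\le u-1$ implies $D(a\|p)\le(a-p)^2/(p(1-p))$. We distinguish two cases.

- If $y_t\ge C$, then $\tilde p_t-p=(1-p)Z_t/y_t$. Hence $y_tD(\tilde p_t\|p)\le Z_t^2/(pC)$.
- If $y_t<C$, then $y_tD(0\|p)\le Cp/(1-p)=\mu-C$. Since $|Z_t|\ge\mu-C\ge pC$, this is again at most $Z_t^2/(pC)$.

Consequently,

$$R_{t+1}\le R_t+\mathbb E_P[Z_t^2]/(pC). \tag{8}$$

**Load deviation.** Let $\omega$ be an independent standard normal variable. By (6),

$$\mathbb E_Q\,e^{Z_t^2/(Nn^2)}=\mathbb E_\omega\,\mathbb E_Q\,e^{\omega Z_t\sqrt{2/(Nn^2)}}\le\mathbb E_\omega\,e^{\omega^2/4}=\sqrt2.$$

The entropy inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ for bounded $f$ [6, Ch. 4]. It yields

$$\mathbb E_P[Z_t^2]\le Nn^2\,(R_t+1). \tag{9}$$

**Conclusion.** Put $\Lambda=Nn^2/(pC)=n/(pr)$. By (8) and (9), $R_t+1\le(1+\Lambda)^t$. Markov's inequality gives

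$$\sum_{t<H}P[y_t<C]\le\sum_{t<H}\frac{Nn^2(1+\Lambda)^t}{(pC)^2}\le\frac{(1+\Lambda)^H}{pC}.$$

### B.2 Upper Bound

A connection sends $n$ packets if its last two RTT samples are equal and it lost no packet in the previous round. Otherwise, it sends nothing. Clearly $\mu(0)=Nn$.

**Dynamics during lock-in.** Let $a_t$ be the fraction of senders that send in round $t$. Lock-in ends in the first round with $a_t<r$. Until then, the loss rate is $1-r/a_t$. A sender is silent in the next round exactly if it sent, lost a packet, and kept its connection. Given the past, $N(1-a_{t+1})$ is thus binomial with $Na_t$ trials and success probability $h(a_t)$, where

$$h(a)=(1-1/L)\big(1-(r/a)^n\big).$$

So $a_{t+1}=g(a_t)+\zeta_t$ with $g(a)=1-a\,h(a)$. By (6), the conditional probability of $|\zeta_t|\ge u$ is at most $2e^{-2Nu^2}$. On $[r,1]$,

$$-g'(a)=(1-1/L)\big(1+(n-1)(r/a)^n\big)\ge1+2\gamma$$

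for some $\gamma>0$, by the assumption on $L$. Since $g(r)=1$ and $g(1)<1$, there is a unique fixed point $a^*\in(r,1)$, and $0<h(a^*)<1$. During lock-in, the distance $\delta_t=|a_t-a^*|$ satisfies

$$\delta_{t+1}\ge(1+2\gamma)\delta_t-|\zeta_t|.$$

**Escape.** Choose a constant $G$ such that $\sum_{j\ge0}2\exp(-2\gamma^2(1+\gamma)^{2j}G^2)\le1/2$.

Suppose first that $\delta_t\ge G/\sqrt N$. With conditional probability at least $1/2$, we have $|\zeta_{t+j}|\le\gamma(1+\gamma)^jG/\sqrt N$ for as long as lock-in lasts. By induction, $\delta_{t+j}\ge(1+\gamma)^jG/\sqrt N$. As $\delta\le1$, lock-in then ends within $O(\log N)$ rounds.

Suppose next that $\delta_t<G/\sqrt N$. For large $N$, the binomial variable has variance at least $\sigma^2N$ for a constant $\sigma>0$. By the Berry–Esseen theorem, its distribution function is within $O(N^{-1/2})$ of the normal one with the same mean and variance. For large $N$, we therefore have $\delta_{t+1}\ge G/\sqrt N$ with probability at least $\Phi(-G/\sigma)$, where $\Phi$ is the standard normal distribution function.

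From every state, lock-in thus ends within $O(\log N)$ rounds with probability bounded away from zero. Its expected duration is $O(\log N)$.

**After the escape.** Once the queue falls, all connections see unequal samples and stay silent. The queue then falls by $C$ per round until it is empty. After one further idle round, all connections send. The queue rises to $\min\{B,Nn-C\}$, the samples differ, and the cycle repeats. ∎

## Appendix C. Proof of Theorem 3: Lock-In of BBRv1

We analyze the system in which $q=B$ is imposed at all times, and show that $y\ge C$ throughout. The imposed system then coincides with the real one. We measure $x_i$, $X$, $U$ and $y$ in units of $C$. Differential inequalities hold almost everywhere.

All samples are at least $\bar\tau_i$. By (I1), we have $\alpha_i=\frac54$ and $\beta_i=1$, so

$$\frac{\dot x_i}{x_i}=\frac54\min\Big\{1,\frac1{y+x_i/4}\Big\}-1. \tag{10}$$

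The right-hand side is the same nonincreasing function of $x_i$ for all flows. Hence $|\ln(x_i/x_{i'})|$ never increases, and (I2) gives

$$x_i\le\rho X/N_B\le X/31\quad\text{at all times.} \tag{11}$$

### C.1 Number of Probing Flows

By (I1), no flow probes before slot 51, which begins at time 10. If flow $i$ probes in slot $j\ge51$, its estimate was last set in slot $j-51$, and none of the next 50 samples was smaller. This implies

$$\xi_i(j-51)\le\Delta+\min_{j-50\le j'<j}\xi_i(j').$$

This event depends only on the private noise of flow $i$, and has probability at most $\psi$. Among $N_B$ independent events of probability at most $\psi$, at least $\theta N_B$ occur with probability at most $e^{-N_BD(\theta\|\psi)}$ [12].

With the probability stated in the theorem, fewer than $\theta N_B$ flows therefore probe in each of the first $H$ slots. We assume this from now on. By (11),

$$y\ge(1-\theta\rho)X. \tag{12}$$

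### C.2 Response of CUBIC to Loss

**Lemma 2. CUBIC Decay.** *For a CUBIC flow with constant RTT $\tau$, let $V=\max\{K,\,1.05\,s\}$ and $\kappa=10^{-6}$. Then $V^3/7\le w\le\frac43V^3$ and*

$$\dot V\le1.05-\kappa pV^4/\tau.$$

*Moreover, $\dot V\le-\kappa pV^4/\tau$ whenever $pV^4\ge7.4\,\tau$.*

*Proof.* By (1), $w=c\,(K^3/b+(s-K)^3)$. Let $M=\max\{K,s\}$.

If $s\le K$, then $w/(cM^3)\in[1/b-1,\,1/b]$. If $s>K$, then $w/(cM^3)=u^3/b+(1-u)^3$ with $u=K/s\in[0,1]$. This convex function has maximum $1/b$ and minimum $(1+\sqrt b)^{-2}$. In both cases, $M^3/6\le w\le\frac43M^3$. The bounds on $w$ follow from $V/1.05\le M\le V$.

Almost everywhere, $\dot V$ is the derivative of a term that attains the maximum. If this term is $K$, then $1-s/K\ge1/21$, and (4) gives

$$\dot V=-\frac b3\Big(1-\frac sK\Big)^3V\lambda\le-\frac{pV^4}{70\cdot21^3\,\tau}\le-\frac{\kappa pV^4}{\tau}.$$

Otherwise, $\dot V=1.05-V\lambda\le1.05-pV^4/(7\tau)$. Both claims follow, because $7.4\,(1/7-\kappa)>1.05$. ∎

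If $N_C=0$, then $U=0$, and all statements about $A$ below can be ignored. Otherwise, let

$$A=\max_kV_k,\qquad A_1=\Big(\frac{3\tau^-C}{400N_C}\Big)^{1/3}.$$

By Lemma 2, $A\le A_1$ implies $U\le0.01$, and $\dot A\le1.05-\kappa pA^4/\tau^+$.

The function $\min\{A^{-3},A_1^{-3}\}$ takes values in $(0,A_1^{-3}]$. Its derivative is at least $3\kappa p/\tau^+-3.15A_1^{-4}$ where $A>A_1$, and vanishes almost everywhere else. Integration yields

$$\int_0^{10}p\,\mathbf 1[A>A_1]\,dt\le\frac{\tau^+}{3\kappa}\big(A_1^{-3}+32A_1^{-4}\big). \tag{13}$$

We choose $c_0$ so large that the right-hand side is at most $10^{-5}$ and that $\kappa p_0A_1^4/\tau^+>1.05$. The second condition ensures that

$$A\le A_1\ \text{ is preserved for as long as }\ p\ge p_0. \tag{14}$$

### C.3 The First Ten Seconds

No flow probes in $[0,10]$. Whenever $X+U<1$, there is no loss, so $\dot w_k=3c(s_k-K_k)^2\ge0$. Also $\dot X>0$ by (10) and (11). Thus $X+U$ cannot fall below 1 once it has reached 1. By (I3),

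$$y=\max\{X+U,1\}\quad\text{on }[0,10].$$

By (11), $y+x_i/4\le\frac{125}{124}y$, so $\dot X/X\ge1.24/y-1$.

Call a time *bad* if $U>0.01$ and $y>1.01$. At bad times, $A>A_1$ and $p>1/101$. By (13), the bad times have total length at most $0.01$. At all other times, $y\le\max\{X,1\}+0.01$. Define

$$\Gamma(X)=\frac{1.24}{\max\{X,1\}+0.01}-1.$$

This function is nonincreasing and at most $0.23$. Since $\dot X/X\ge-1$ always holds,

$$\frac{d}{dt}\ln X\ge\Gamma(X)-1.23\cdot\mathbf 1[\text{bad}].$$

Let $Y$ solve $\dot Y=Y\,\Gamma(Y)$ with $Y(0)=1/4$. Whenever $Y\ge X$, the derivative of $\ln(Y/X)$ is at most $1.23\cdot\mathbf 1[\text{bad}]$. Hence $X\ge e^{-0.0123}\,Y$ on $[0,10]$.

The solution $Y$ reaches 1 at time $(1.01/0.23)\ln4<6.09$. Afterwards, $1.23-Y$ decays exponentially at a rate of at least $1/1.01$. Thus $Y(7)>1.13$, and $Y\ge1.217$ on $[9,10]$. It follows that $X(7)>1$, so the temporary source has stopped by time 7. It also follows that $X\ge1.2$ on $[9,10]$.

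On $[9,10]$, we therefore have $p\ge1/6\ge p_0$. By (13), $A\le A_1$ at some time in this interval, and by (14) also at time 10.

### C.4 Invariance

We claim that $X\ge1.2$ and $A\le A_1$ hold from time 10 to the end of slot $H$. Suppose that both hold up to some earlier time $t_1\ge10$.

By continuity, $U\le0.02$ on a short interval after $t_1$. There, $y\le X+U$, so (10) and (11) give

$$\frac{\dot X}{X}\ge\min\Big\{\frac54,\ \frac{1.24}{X+U}\Big\}-1.$$

This is positive whenever $X\le1.21$, so $X\ge1.2$ on the interval. By (12), $y\ge1.2(1-\theta\rho)=1/(1-p_0)$, so $p\ge p_0$. By (14), $A\le A_1$ on the interval as well.

Both conditions are closed and extend beyond every such $t_1$, which proves the claim. In particular, $y\ge1/(1-p_0)>1$ from time 10 on. Together with C.3, this proves statements 1 and 2.

### C.5 Average Loss

For $t\ge10$, (12) gives $y\ge\frac56X$, so $x_i/4\le y/103$ by (11). Since $1/y=1-p$, (10) implies

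$$\frac{d}{dt}\ln X\ge1.2379\,(1-p)-1\qquad\text{and}\qquad\dot X\le1.5-X.$$

The second inequality and $X(10)\ge1.2$ give $X(t)\le1.25\,X(10)$. Integrating the first inequality, the average of $1-p$ over $[10,t]$ is at most

$$\frac{1+(\ln1.25)/(t-10)}{1.2379},$$

which is below $0.81$ for $t\ge110$. This proves statement 3. ∎

### C.6 Tightness

Let $\Delta=0$ and $j\ge51$. With probability $102^{-N_B}$, the noise of every flow in slot $j$ is its smallest among slots $j-51,\dots,j+50$. If lock-in lasts that long, all flows then set their estimates in slot $j$ and probe in slot $j+51$. These events are independent for disjoint blocks of 102 slots. If a joint probe brings the load below $C$, the expected duration of lock-in is therefore $O(102^{N_B})$ slots.

## Appendix D. Proof of Theorem 4: Collapse of CUBIC Windows

By Theorem 3, $p\ge p_0$ from time 10 on. Let $V^*=(7.4\,\bar\tau_k/p_0)^{1/4}$. By Lemma 2, $V_k^{-3}$ increases at a rate of at least $3\kappa p_0/\bar\tau_k$ whenever $V_k\ge V^*$. Hence $V_k\le V^*$ from time $10+\bar\tau_k/(3\kappa p_0(V^*)^3)$ until the end of slot $H$. During this period,

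$$w_k\le\tfrac43\cdot7.4^{3/4}\,(\bar\tau_k/p_0)^{3/4}\le6\,(\bar\tau_k/p_0)^{3/4}.\qquad∎$$
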